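\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local GAN Convergence by Elimination of the Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khrulkov, Babenko and Oseledets expressed the spectrum of linearized GAN training through the weighted Laplacian of the data distribution, and concluded that the Poincar\'e constant sets the rate of local convergence. We obtain both results by first solving the generator equation exactly. Their main theorem then follows from two reversible steps, which give the eigenvalues, all eigenfunctions and the converse together. The convergence rate follows from one conservation law and the Poincar\'e inequality, without a discrete spectrum or an eigenfunction expansion. We also restore an omitted eigenvalue and correct two norm estimates that fail as printed.
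\end{abstract}

\section{Introduction}
Generative Adversarial Networks (GANs) \citep{goodfellow} are trained by letting a generator and a discriminator follow opposing gradients. Near an equilibrium this process may spiral or slow down, and its stability is usually read from a Jacobian in the space of network parameters \citep{nagarajan,mescheder}. \citet{kbo}, henceforth KBO, linearize in a functional space instead. Their main result (KBO, Theorem~2) describes the non-zero spectrum of the linearized flow in terms of a weighted Laplacian. From it they derive a series for the solution and a rate of convergence (KBO, Theorem~3). Numbering and comments refer to the arXiv version of February 2021.

KBO prove the main theorem by testing the generator equation against gradients, and we know of no other proof of it. Their argument and ours are both forms of block elimination for saddle point problems \citep{benzi}. The flow itself is a damped wave equation, for which much is known. Removing the damping by an exponential factor is classical (see, e.g., \citealp{lu}), and \citet{veselic} derives decay bounds from such a spectral shift. \citet{egger} prove exponential decay for a more general class of systems, at a non-optimal rate, using time primitives and a modified energy. We use both devices. \citet{arnold} obtain sharp rates for the same system on the circle, where it is called the Goldstein--Taylor model. Our functional $Q$ below is the one they use for weak damping. They change the functional for critical and for strong damping, whereas we keep the same one throughout.

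The idea of this paper is that the generator equation needs no special test functions, because it already states what the generator is. Once it is solved, a single scalar equation remains. Our contributions are:
\begin{itemize}
\item We prove the main theorem of KBO in both directions by one substitution. Their argument is already brief, so the saving is modest: one reversible computation replaces three separate verifications, of which they carry out one.
\item We derive their convergence rate from the Poincar\'e inequality alone. Here the saving is larger, since all spectral theory is removed.
\item We recover their series solution, and show by examples that our changes to their statements are necessary.
\end{itemize}

\section{The linearized GAN flow}
Let $\mu$ be the data distribution on $\mathbb{R}^d$. A scalar function $u$ perturbs the discriminator and a vector field $v$ perturbs the generator. The loss determines two constants $\alpha\ge0$ and $\beta\ne0$, and the flow studied by KBO is
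\begin{equation}\label{flow}
\begin{aligned}
\ip{u_t}{\hat u}&=-\alpha\ip{u}{\hat u}-\beta\ip{v}{\nabla\hat u}&&\forall\hat u\in H^2(\mu),\\
\ip{v_t}{\hat v}&=\beta\ip{\nabla u}{\hat v}&&\forall\hat v\in H^1(\mu).
\end{aligned}
\end{equation}

\paragraph{Technical assumptions.}
The probability measure $\mu$ has a density $\rho>0$. Inner products and norms are those of $L_2(\mu)$. The space $H^k(\mu)$ consists of the functions whose distributional derivatives of order at most $k$ lie in $L_2(\mu)$. This definition presupposes that elements of $L_2(\mu)$ are locally integrable, i.e., that $1/\rho$ is locally integrable, and $H^k(\mu)$ is then complete. Functions are complex in Section~\ref{sec:spec}, with the inner product linear in its first argument, and real in Section~\ref{sec:conv}.

\section{Eigenvalues and eigenfunctions of the flow}\label{sec:spec}
\subsection{The two eigenproblems}
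We use the definitions of KBO. A non-zero pair $(u,v)\in H^2(\mu)\times H^1(\mu)$ is an eigenfunction of the flow with eigenvalue $\lambda$ if
\begin{align}
\lambda\ip{u}{\hat u}&=-\alpha\ip{u}{\hat u}-\beta\ip{v}{\nabla\hat u}&&\forall\hat u\in H^2(\mu),\label{eigu}\\
\lambda\ip{v}{\hat v}&=\beta\ip{\nabla u}{\hat v}&&\forall\hat v\in H^1(\mu).\label{eigv}
\end{align}
A number $\xi$ is an eigenvalue of the weighted Laplacian $-\Delta_\mu=-\rho^{-1}\nabla\cdot\rho\nabla$ if the space
\[
E_\xi=\{w\in H^2(\mu):\ \ip{\nabla w}{\nabla\hat w}=\xi\ip{w}{\hat w}\quad\forall\hat w\in H^2(\mu)\}
\]
is non-trivial. The choice $\hat w=w$ shows that $\xi\ge0$ and that $E_0$ consists of the constants. Let $\{\xi_i\}$ be the non-zero eigenvalues.

\subsection{Non-zero spectrum}
The first item below is the main theorem of KBO.

\begin{theorem}\label{main}
The non-zero eigenvalues of the flow, and their eigenfunctions, are exactly the following.
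\begin{itemize}
\item The roots $\lambda_i^\pm$ of $\lambda^2+\alpha\lambda+\beta^2\xi_i=0$, with eigenfunctions
\[
\Big(w,\ \frac{\beta}{\lambda_i^\pm}\nabla w\Big),\qquad 0\ne w\in E_{\xi_i}.
\]
\item If $\alpha>0$, the number $-\alpha$, with eigenfunctions $(c,0)$ for constants $c\neq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\lambda\ne0$. Equation \eqref{eigv} says that $\lambda v-\beta\nabla u\in H^1(\mu)$ is orthogonal to $H^1(\mu)$, hence to itself, so it is equivalent to $v=\frac\beta\lambda\nabla u$. For this $v$, equation \eqref{eigu} multiplied by $\lambda/\beta^2$ is the definition of
\[
u\in E_\xi,\qquad \xi=-\lambda(\lambda+\alpha)/\beta^2 .
\]
The case $\xi\ne0$ is the first item (whose roots are non-zero, as $\beta^2\xi_i\neq0$), and the case $\xi=0$ is the second.
\end{proof}

\paragraph{Discussion.}
The theorem makes three claims: every eigenvalue solves the quadratic equation, $v$ has the stated form, and every root occurs. KBO establish the first by taking $\hat v=\nabla\hat u$. This choice does not see the divergence-free part of $v$, so the other two claims need their own verification, which is left implicit. Identifying $v$ at the start loses no information. It makes the test against gradients and the separate converse unnecessary, and it also shows that $\lambda_i^\pm$ has the same geometric multiplicity as $\xi_i$.

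The eigenvalue $-\alpha$ is absent from KBO's Theorem~2, although the corresponding mode appears in their Theorem~3.

\section{Convergence}\label{sec:conv}
We now perform the same elimination in the time-dependent problem. This section does not use Theorem~\ref{main}.

Let $W$ be the closure in $H^1(\mu)$ of the zero-mean elements of $H^2(\mu)$. We assume the Poincar\'e inequality: for some $\xi_{\min}>0$,
\begin{equation}\label{poinc}
\|\nabla w\|^2\ge\xi_{\min}\|w\|^2\qquad\forall w\in W.
\end{equation}
Thus $W$ is a Hilbert space with inner product $\ip{\nabla\cdot}{\nabla\cdot}$.

KBO assume more, namely a \emph{discrete spectrum}: $L_2(\mu)$ has an orthonormal basis $1,w_1,w_2,\dots$ with $w_k\in E_{\xi_k}$ and $\xi_{\min}=\min_k\xi_k>0$. In that case the fields $\nabla w_k/\sqrt{\xi_k}$ are orthonormal, and Bessel's inequality gives
\begin{equation}\label{bessel}
\|\nabla w\|^2\ge\sum_k\xi_k\ip{w}{w_k}^2\qquad\forall w\in W,
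\end{equation}
which implies \eqref{poinc}.

\subsection{The scalar equation}
By a \emph{solution} we mean a curve $(u(t),v(t))_{t\geq0}$, continuous in $L_2(\mu)$, such that $\int_0^tu\,ds\in\mathbb{R}\oplus W$ and \eqref{flow} holds after integration in time. This includes every solution that is continuous in $H^2(\mu)\times H^1(\mu)$.

Let $(u_0,v_0)$ be the initial data and $c_0=\int u_0\,d\mu$. The Riesz theorem gives a unique $V_0\in W$ with $\ip{\nabla V_0}{\nabla\varphi}=\ip{v_0}{\nabla\varphi}$ for all $\varphi\in W$. In other words, $\widetilde v_0=v_0-\nabla V_0$ is divergence-free.

Since $H^1(\mu)$ is dense in $L_2(\mu)$, the generator equation says that $v(t)=v_0+\beta\nabla\int_0^tu\,ds$. The test function $\hat u=1$ shows that $u(t)$ has mean $c_0e^{-\alpha t}$. With $V(t)=V_0+\beta\int_0^t(u-c_0e^{-\alpha s})\,ds$ we therefore have
\begin{equation}\label{repr}
u=c_0e^{-\alpha t}+\beta^{-1}V',\qquad v=\widetilde v_0+\nabla V.
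\end{equation}
The zero-mean test functions $\hat u$, which are dense in $W$, give
\begin{equation}\label{wave}
\frac{d}{dt}\ip{V'}{\varphi}+\alpha\ip{V'}{\varphi}+\beta^2\ip{\nabla V}{\nabla\varphi}=0\qquad\forall\varphi\in W.
\end{equation}
Call $V$ a \emph{wave} if it is continuous in $W$, is $C^1$ in $L_2(\mu)$, and satisfies \eqref{wave}. The steps above are reversible, so \eqref{repr} matches solutions with the waves that satisfy $V(0)=V_0$ and $V'(0)=\beta(u_0-c_0)$.

\subsection{Rate of convergence}
Put
\[
\omega=|\beta|\sqrt{\xi_{\min}},\qquad \kappa=\frac{\alpha^2}{4}-\omega^2,\qquad \delta=\sqrt{\max(\kappa,0)} .
\]
The rate stated by KBO is
\[
\eta=\delta-\frac\alpha2=\mathrm{Re}\,\frac{-\alpha+\sqrt{\alpha^2-4\beta^2\xi_{\min}}}{2},
\]
which is negative when $\alpha>0$. Our prefactor is
\[
K(t)=\Big(1+\frac\alpha\omega\Big)\big(2+\alpha\,m(t)\big),\qquad m(t)=\min\big(t,|\kappa|^{-1/2}\big).
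\]
It is bounded except in the critical case $\kappa=0$, where $m(t)=t$.

\begin{lemma}\label{decay}
For every wave, $N=(\|V'\|^2+\beta^2\|\nabla V\|^2)^{1/2}$ satisfies $N(t)\le K(t)e^{\eta t}N(0)$.
\end{lemma}

\begin{proof}
Let $Q=N^2+\alpha\ip{V'}{V}$. Testing \eqref{wave} with $2V'+\alpha V$ gives $Q'=-\alpha Q$, that is,
\begin{equation}\label{law}
e^{\alpha t}Q(t)=Q(0).
\end{equation}
To justify the test, apply it to the waves $h^{-1}\int_t^{t+h}V\,ds$, which are $C^1$ in $W$ and $C^2$ in $L_2(\mu)$, and let $h\to0$ in \eqref{law}.

Let $R=(1+\alpha/\omega)N(0)$. By \eqref{poinc} we have $\omega\|V\|\le N$, so $Q(0)\le R^2$ and $\alpha\|V(0)\|\le R$. For $y=e^{\alpha t/2}V$, equations \eqref{law} and \eqref{poinc} give
\[
\|y'\|^2=Q(0)+\frac{\alpha^2}{4}\|y\|^2-\beta^2\|\nabla y\|^2\le R^2+\kappa\|y\|^2 .
\]
Hence $\|y'\|\le R+\delta\|y\|$, and Gr\"onwall's inequality yields $e^{-\delta t}\|y(t)\|\le\|V(0)\|+R\int_0^te^{-\delta s}ds$. If $\kappa<0$, the last display also gives $\|y\|\le R|\kappa|^{-1/2}$. In all cases,
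\[
\alpha\|V(t)\|\le(1+\alpha\,m(t))\,Re^{\eta t}.
\]
Finally, $N^2=Q-\alpha\ip{V'}{V}\le R^2e^{-\alpha t}+\alpha\|V\|N$. Therefore
\[
N(t)\le Re^{-\alpha t/2}+\alpha\|V(t)\|\le(2+\alpha\,m(t))\,Re^{\eta t}.\qedhere
\]
\end{proof}

\begin{theorem}\label{conv}
Under \eqref{poinc}, every solution has the form \eqref{repr} and satisfies
\begin{align}
\big(\|u(t)\|^2+\|\nabla V(t)\|^2\big)^{1/2}&\le K(t)e^{\eta t}\big(\|u_0\|^2+\|\nabla V_0\|^2\big)^{1/2},\label{estu}\\
\|V(t)\|&\le K(t)e^{\eta t}\big((1+\alpha/\omega)\|V_0\|+\xi_{\min}^{-1/2}\|u_0\|\big).\label{estV}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{repr}, $\|u\|^2+\|\nabla V\|^2=c_0^2e^{-2\alpha t}+N^2/\beta^2$. Since $e^{-\alpha t}\le K(t)e^{\eta t}$, Lemma~\ref{decay} gives \eqref{estu}.

For \eqref{estV} we apply the lemma to a primitive of $V$. Let $f=V'(0)+\alpha V_0$, and let $U_0\in W$ solve $\beta^2\ip{\nabla U_0}{\nabla\varphi}=-\ip{f}{\varphi}$ for all $\varphi\in W$. Taking $\varphi=U_0$ shows that $|\beta|\|\nabla U_0\|\le\|f\|/\omega$. Integrating \eqref{wave} shows that $U=U_0+\int_0^tV\,ds$ is a wave. Thus
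\[
\|V(t)\|=\|U'(t)\|\le K(t)e^{\eta t}(\|V_0\|+\|f\|/\omega),
\]
and $\|f\|\le|\beta|\|u_0\|+\alpha\|V_0\|$.
\end{proof}

\subsection{Series solution}
When an eigenbasis exists, the expansion of KBO follows, together with its convergence.

\begin{corollary}
Assume that the spectrum is discrete. For all $u_0,v_0\in L_2(\mu)$ there is exactly one solution. It is given by \eqref{repr} with $V=\sum_kb_kw_k$ and $V'=\sum_kb_k'w_k$, where
\[
b_k''+\alpha b_k'+\beta^2\xi_kb_k=0,\qquad b_k(0)=\ip{V_0}{w_k},\qquad b_k'(0)=\beta\ip{u_0}{w_k}.
\]
If $\lambda_k^+\ne\lambda_k^-$, then
\[
b_k(t)=c_k^+\frac{\beta}{\lambda_k^+}e^{\lambda_k^+t}+c_k^-\frac{\beta}{\lambda_k^-}e^{\lambda_k^-t},
\qquad
\begin{pmatrix}1&1\\ \beta/\lambda_k^+&\beta/\lambda_k^-\end{pmatrix}
\begin{pmatrix}c_k^+\\c_k^-\end{pmatrix}
=\begin{pmatrix}\ip{u_0}{w_k}\\ \ip{V_0}{w_k}\end{pmatrix}.
\]
Otherwise this matrix is singular, and $b_k(t)=\big(b_k(0)+(b_k'(0)+\frac\alpha2b_k(0))\,t\big)e^{-\alpha t/2}$.
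\end{corollary}

\begin{proof}
Each $b_kw_k$ is a wave. A finite sum of them has $N(0)^2=\beta^2\sum(\ip{u_0}{w_k}^2+\xi_k\ip{V_0}{w_k}^2)$, and the full series of these terms converges by \eqref{bessel}. By Lemma~\ref{decay}, the partial sums of $\sum_k b_kw_k$ are Cauchy in $W$ and their derivatives are Cauchy in $L_2(\mu)$, locally uniformly in $t$. The limit is a wave, and it has the required initial data because the basis is complete. Uniqueness follows from \eqref{estu}. The formulas for $b_k$ solve the scalar initial value problem.
\end{proof}

\paragraph{Example: normal distribution.}
For $\alpha>0$, KBO state the estimates in the form
\begin{equation}\label{printed}
\|u(t)\|\le2\|u_0\|e^{\eta t},\qquad\|V(t)\|\le C\|V_0\|e^{\eta t}.
\end{equation}
These fail in general. Take $\mu=\mathcal N(0,1)$, for which $\xi_k=k$ and the $w_k$ are the normalized Hermite polynomials, with $w_1=x$.
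\begin{itemize}
\item \emph{Both initial values must appear.} The data $u_0=0$, $V_0=x$ give $u\not\equiv0$. The data $u_0=x$, $V_0=0$ give $V\not\equiv0$.
\item \emph{The prefactor must grow linearly when $\kappa=0$.} For $\alpha=2$ and $\beta=1$ we have $\eta=-1$, and $u=-te^{-t}x$, $V=(1+t)e^{-t}x$ is a solution.
\item \emph{The bound on $u$ needs $\nabla V_0$ rather than $V_0$.} Let $u_0=0$ and $V_0=w_k$ with $k$ large, and put $\nu=(\beta^2k-\alpha^2/4)^{1/2}$. Then $u(t)=-\beta k\nu^{-1}e^{-\alpha t/2}\sin(\nu t)\,w_k$. At $t=\pi/(2\nu)$ its norm is asymptotic to $\sqrt k$, while $\|V_0\|=1$.
\end{itemize}

\paragraph{Discussion.}
The bounds \eqref{printed} do hold for suitable perturbations of a single player. If $u_0=0$ and $\kappa\ne0$, the second one is \eqref{estV}. If $V_0=0$ and $\alpha^2\le3\omega^2$, then $Q(0)=\|V'(0)\|^2$ and
\[
Q\ge\|V'\|^2+\omega^2\|V\|^2-\alpha\|V'\|\|V\|\ge\Big(1-\frac{\alpha^2}{4\omega^2}\Big)\|V'\|^2\ge\frac14\|V'\|^2 ,
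\]
so \eqref{law} and \eqref{repr} give the first one, with the constant $2$. The exponent $\eta$ cannot be improved when $\xi_{\min}$ is an eigenvalue, since it is attained by a single mode $b_kw_k$.

\section{Conclusion}
Solving the generator equation first reduces linearized GAN training to one scalar equation. For eigenfunctions this is the eigenproblem of the weighted Laplacian, which proves the main theorem of KBO. For general solutions it is a damped wave equation, and one conservation law gives the rate $\eta$. The link between local convergence and the Poincar\'e constant thus holds whether or not the spectrum is discrete. At critical damping, $\alpha^2=4\beta^2\xi_{\min}$, the decay estimate carries an extra factor linear in $t$.

\end{document}
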